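# On Calibration and Spurious Correlations Beyond Linear-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration on several training domains has been proposed as evidence that a classifier will generalize out of domain. The main support for this proposal is a theorem of Wald, Feder, Greenfeld and Shalit: in a Gaussian model with $d$ spurious features, a linear classifier that is exactly calibrated on $2d+1$ generic domains ignores those features. We show that $d+2$ generic domains suffice and that $d+1$ do not. The sufficiency result holds in a much larger model. The invariant features may have any distribution, the classifier may apply any measurable function to them, and its link function is unknown. The conclusion is also stable. Calibration error $\varepsilon$ on the training domains puts the classifier within $\varepsilon^{1/2-o(1)}$ of one that ignores the spurious features, on bounded test domains that are no noisier than the training domains. The exponent $1/2$ is optimal. This yields a finite-sample guarantee on unseen domains that does not depend on the complexity of the classifier.

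## 1 Introduction

A classifier can perform well on all of its training domains while relying on correlations that disappear at test time. Such reliance is hard to detect, since no data from the test domain are available. It is therefore useful to find properties that can be measured on the training domains and that rule it out.

Wald et al. [11] proposed multi-domain calibration as such a property. Their main theorem concerns Gaussian features, $d$ of which have a distribution that changes across domains. Given more than $2d$ domains in general position, every linear classifier that is calibrated on all of them puts zero weight on the $d$ spurious features. They name two limitations of their theory: the classifiers are linear, and the analysis is at the population level.

Their proof compares explicit formulas for the posterior of a Gaussian score. Suppose instead that a diagnostic model adds the output of a deep network, applied to an image, to a linear function of measurements that vary by hospital. The class-conditional distributions of the score are then unknown functions, as is the link that turns the score into a probability. With infinitely many degrees of freedom, one might expect that such a model could be calibrated on any finite set of hospitals and still use the unstable measurements. We show that it cannot.

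We make three contributions.

- We characterize the sets of training domains on which calibration eliminates the spurious features from all such *partially linear* classifiers. For generic domains, the number required is exactly $d+2$ (Theorem 1).
- We bound the reliance on spurious features, and the calibration error on unseen domains, in terms of the calibration error on the training domains (Theorem 2). The square-root rate in this bound is optimal (Proposition 1).
- We turn the bound into a finite-sample certificate (Corollary 1).

## 2 Calibration and Partially Linear Classifiers

### 2.1 Problem Setting

The label is $Y\in\{0,1\}$, with $P[Y=1]=\eta\in(0,1)$, and the features are $X=(X_{\rm ns},X_{\rm sp})$. The non-spurious features $X_{\rm ns}$ take values in any measurable space. The joint law of $(X_{\rm ns},Y)$ is arbitrary, but is the same in every domain.

A domain, or environment, is an element $e=(\mu,\Sigma)$ of $\mathcal E=\mathbb R^d\times\mathbb S^d_{++}$, where $d\ge1$. It generates the spurious features by
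$$X_{\rm sp}=(Y-\tfrac12)\mu+\xi,\qquad \xi\sim\mathcal N(0,\Sigma)\ \text{ independent of }(X_{\rm ns},Y).\tag{1}$$
The training environments are $E_{\rm train}=\{e_i=(\mu_i,\Sigma_i)\}_{i=1}^k$. A classifier is *partially linear* if
$$f(\mathbf x)=\sigma\big(h(\mathbf x_{\rm ns})+\mathbf w^\top\mathbf x_{\rm sp}\big),\tag{2}$$
where $h$ is any measurable real function and the link $\sigma:\mathbb R\to[0,1]$ is any injective Borel function. We call $G=h(X_{\rm ns})+\mathbf w^\top X_{\rm sp}$ its score.

Theorem 1 of [11] treats the case where $h$ is affine and $X_{\rm ns}\mid Y\sim\mathcal N((Y-\frac12)\mu_{\rm ns},\Sigma_{\rm ns})$. We refer to these as *linear classifiers* and *Gaussian invariant features*. For the latter we take the dimension to be at least one and $\Sigma_{\rm ns}\succ0$.

### 2.2 Calibration on Two Domains

**Definition 1.** A classifier $f$ is *calibrated* on $e$ if $\mathbb E_e[Y\mid f(X)]=f(X)$ almost surely. Its *calibration error* on $e$ is
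$$\mathrm{CE}_e(f)=\sup_{\alpha\in[0,1]}\big|\mathbb E_e[(Y-f(X))\,\mathbf 1\{f(X)\le\alpha\}]\big|.$$

This is the Kolmogorov–Smirnov calibration error [4]. It is at most the expected calibration error $\mathrm{ECE}_e(f)=\mathbb E_e|\mathbb E_e[Y\mid f(X)]-f(X)|$, so a small ECE implies a small CE.

Our starting point is that two environments already place strong constraints on (2).

**Lemma 1.** Let $\mathbf w\ne0$ and $s_i=\mathbf w^\top\Sigma_i\mathbf w$. Suppose that $P[Y=1\mid G=t]$ is the same function of $t$ on $e_1$ and $e_2$.

1. If $s_1=s_2$, then $\mathbf w^\top\mu_1=\mathbf w^\top\mu_2$.
2. If $s_1\ne s_2$, then the log-odds of $Y$ given $G=t$ are affine in $t$, with slope $\mathbf w^\top(\mu_2-\mu_1)/(s_2-s_1)$.

In the second case, calibration forces the link to be logistic, with a slope that depends neither on $h$ nor on the law of $X_{\rm ns}$. The infinite-dimensional unknowns therefore drop out when different pairs of environments are compared. All proofs are in Appendix A.

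## 3 Generalization in the Partially Linear Model

We first specify what diversity is needed from the training environments.

**Definition 2.** $E_{\rm train}$ is *separating* if there is no $\mathbf z\ne0$ for which $\mathbf z^\top\Sigma_i\mathbf z-\mathbf z^\top\mu_i$ takes the same value for all $i\in[k]$. Its *margin* is
$$\kappa(E_{\rm train})=\inf_{\|\mathbf w\|=1,\ \lambda\in\mathbb R}\ \max_{i,j}\big|\mathbf w^\top(\mu_i-\mu_j)-\lambda\,\mathbf w^\top(\Sigma_i-\Sigma_j)\mathbf w\big|.$$

A positive margin implies separation, as one sees by writing $\mathbf z=\lambda\mathbf w$.

**Theorem 1.**

(a) If $E_{\rm train}$ is separating, then for every law of $(X_{\rm ns},Y)$, every partially linear classifier calibrated on $E_{\rm train}$ has $\mathbf w=0$ and is calibrated on all of $\mathcal E$. If $E_{\rm train}$ is not separating, then for some Gaussian invariant features there is a linear classifier with $\mathbf w\neq0$ that is calibrated on $E_{\rm train}$.

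(b) If $k\ge d+2$, Lebesgue-almost every tuple in $\mathcal E^k$ has positive margin, and hence is separating. If $k\le d+1$, almost every tuple is not separating.

(c) Let $k\le d+1$ and fix any Gaussian invariant features. Then for a nonempty open set of tuples in $\mathcal E^k$, some linear classifier with $\mathbf w\ne0$ is calibrated on $E_{\rm train}$.

Theorem 1 strengthens the result of [11] for individual tuples as well as generic ones. General position in [11] asks that the vectors $[\Sigma_i\mathbf x+\mu_i;\,1]$ span $\mathbb R^{d+1}$ for every $\mathbf x\ne0$. If $\mathbf z^\top\Sigma_i\mathbf z-\mathbf z^\top\mu_i=c$ for all $i$, then $[\mathbf z;\,c]$ is orthogonal to these vectors at $\mathbf x=-\mathbf z$. So general position implies separation.

Exact calibration cannot be verified from data, so we next allow an error. The weight $\mathbf w$ is no longer a meaningful measure of reliance on $X_{\rm sp}$, because its scale can be absorbed into $h$ and $\sigma$. We instead compare $f$ with
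$$f_0(\mathbf x)=\sigma(h(\mathbf x_{\rm ns})),$$
the classifier obtained by deleting the spurious term.

**Theorem 2.** For each $B\ge1$ there is a constant $C$ such that the following holds. Suppose that $\|\mu_i\|\le B$ and $I\preceq\Sigma_i\preceq BI$ for all $i$, and that the margin is at least $\kappa\in(0,1]$. Let $f$ be partially linear with a strictly increasing link, and suppose that $\max_i\mathrm{CE}_{e_i}(f)\le\varepsilon$, where $0<\varepsilon\le\frac12$. Let $\beta\in(0,1]$, and let $e=(\mu,\Sigma)$ satisfy $\|\mu\|\le B$ and $\beta\Sigma\preceq\Sigma_i$ for all $i$. Then
$$\mathbb E_e|f(X)-f_0(X)|+\mathrm{CE}_e(f)\ \le\ C\Big(\kappa^{-3}\,e^{C\sqrt{\log(1/\varepsilon)}}\,\sqrt\varepsilon\Big)^{\beta}.\tag{3}$$

The constant does not depend on $d$, $k$, $h$, $\sigma$, $\mathbf w$ or the law of $(X_{\rm ns},Y)$. The test environment may reverse the correlations seen in training. By Theorem 1(b), the bound applies to $d+2$ generic environments. For $\beta=1$ its rate is $\varepsilon^{1/2-o(1)}$.

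Neither this exponent nor the linearity in $\mathbf x_{\rm sp}$ is an artifact of the proof.

**Proposition 1.**

(a) Fix any $E_{\rm train}$ and any $e\in\mathcal E$. There is $c>0$ such that, for all small $\varepsilon$, some law of $(X_{\rm ns},Y)$ and some linear classifier $f$ with a logistic link satisfy
$$\max_i\mathrm{ECE}_{e_i}(f)\le\varepsilon\qquad\text{and}\qquad\inf_g\mathbb E_e|f(X)-g(X_{\rm ns})|\ge c\sqrt\varepsilon.$$

(b) Let $k$ be arbitrary, and suppose that the $2k$ distributions $\mathcal N(\pm\mu_i/2,\Sigma_i)$ are distinct. Then some measurable function of $\mathbf x_{\rm sp}$ alone is calibrated on $E_{\rm train}$ but not on $(-\mu_1,\Sigma_1)$.

## 4 Related Work

The closest work is [11]. Besides the bound $2d+1$, it obtains $d+2$ in the special case $\Sigma_i=\sigma_i^2I$, again for linear classifiers, Gaussian invariant features and exact calibration. Its general-position argument adapts that of Arjovsky et al. [2] for invariant risk minimization (IRM). Rosenfeld et al. [9] show that $d+1$ environments are necessary and sufficient for linear IRM with isotropic covariances. They also exhibit failures of nonlinear IRM, as do Kamath et al. [6], and Proposition 1(b) is in the same spirit. For general covariances, Chen et al. [3] show that IRM can fail with $k\le d$ by counting intersections of ellipsoids modulo two. Our lower bound at $k=d+1$ borrows their use of parity.

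Algorithms that compare class-conditional covariances can need far fewer environments [3, 12], and Zhou et al. [15] give finite-sample rates for recovering an invariant subspace. These results concern particular estimators in linear-Gaussian models. Ours apply to every classifier of the form (2) that passes a calibration check, however it was trained. Ahuja et al. [1] study the sample complexity of IRM. Wu et al. [13] relate approximate multicalibration to invariance, and obtain transfer to targets whose density ratios belong to the class of grouping functions. Theorem 2 needs calibration only on the $k$ training environments.

Two of our tools are standard elsewhere. The symmetrization in Lemma 1 is the Dirichlet-form argument for reversible Markov chains [7]. The regularity estimates for Gaussian mixtures in Lemma S1 are of a kind used in empirical Bayes theory [5].

## 5 Certifying Generalization from Finite Samples

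Cumulative calibration errors can be estimated at the parametric rate without distributional assumptions [10]. Theorem 2 therefore gives a guarantee in terms of validation data.

**Corollary 1.** Let the environments be as in Theorem 2, and let $f$ be partially linear with a strictly increasing link. Draw $n$ i.i.d. examples from each training environment, independently of $f$, and let $\hat\varepsilon$ be the largest of the $k$ empirical calibration errors. With probability at least $1-\zeta$, the bound (3) holds for all admissible $e$ and $\beta$ with
$$\varepsilon=\hat\varepsilon+\frac{4+\sqrt{2\log(k/\zeta)}}{\sqrt n},$$
provided this number is at most $\frac12$.

For fixed $B$, the dimension enters only through the margin. The margin is not too small when the environments contain some randomness.

**Lemma 2.** Start from any $k$ environments. Independently add to each $\mu_i$ a uniform vector from the ball of radius $\gamma$, and to each $\Sigma_i$ the matrix $U_iI$, with $U_i$ uniform on $[0,\gamma]$. Suppose that the results always satisfy $\|\mu_i\|,\|\Sigma_i\|\le B$, where $B\ge 1$. Then, for an absolute constant $C_0$ and all $x\in(0,1]$,
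$$P[\kappa(E_{\rm train})<x]\le(C_0B/x)^d\,\big(C_0\sqrt d\,x/\gamma\big)^{k-1}.$$

Fix $B$, $\gamma$ and $a>0$, and let $k\ge(1+a)d+1$. Lemma 2 then gives $\kappa\ge1/\mathrm{poly}(d)$ with probability at least $1-2^{-d}$. For fixed $\beta$ and fixed target accuracy, a calibrated classifier can thus be certified from $\mathrm{poly}(d)\log(k/\zeta)$ examples per environment, however complex $h$ is.

## 6 Conclusion

We showed that $d+2$ generic environments are necessary and sufficient for calibration to remove $d$ Gaussian spurious features. No distributional or functional assumption on the invariant features is needed, and the guarantee survives approximate calibration and finite samples.

Some limitations remain. The spurious features are Gaussian and enter the score linearly, and we do not treat covariate shift in causal features. We proved that the exponent in (3) is optimal only for $\beta=1$, and we did not optimize the power of $\kappa$. Proposition 1(b) shows that the dependence on $\mathbf x_{\rm sp}$ must be restricted in some way, but it does not identify the weakest sufficient restriction.

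## A Proofs of the Theoretical Results

### A.1 Calibration on Two Domains

Fix $h$ and $\mathbf w\ne0$. Put $T=h(X_{\rm ns})$, $a_i=\mathbf w^\top\mu_i/2$ and $s_i=\mathbf w^\top\Sigma_i\mathbf w$, and let $\varphi_s$ be the density of $\mathcal N(0,s)$. On $e_i$, the densities of the score on the events $\{Y=1\}$ and $\{Y=0\}$ are
$$u_i(t)=\mathbb E[Y\varphi_{s_i}(t-T-a_i)],\qquad v_i(t)=\mathbb E[(1-Y)\varphi_{s_i}(t-T+a_i)].$$
Both are smooth, positive and bounded. Their sum $p_i$ is a probability density, and $P_{e_i}[Y=1\mid G=t]=u_i(t)/p_i(t)$.

Relabel the environments so that $s_1$ is the smallest variance. Write $u,v,p$ for $u_1,v_1,p_1$, and set
$$\ell=\log(u/v),\qquad W_j=u_jv-uv_j.$$
The posteriors on $e_1$ and $e_j$ agree exactly when $W_j\equiv0$.

For a given $j$, let $\delta=a_j-a_1$ and $\Delta=s_j-s_1\ge0$. Suppose that $\Delta>0$, and let $K(x)=\varphi_\Delta(x-\delta)$. Then
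$$u_j(t)=\int K(t-t')u(t')\,dt',\qquad v_j(t)=\int K(t'-t)v(t')\,dt'.$$
Define
$$A(t,t')=K(t-t')u(t')v(t),\qquad F(t,t')=A(t,t')-A(t',t).$$
The function $F$ is integrable and antisymmetric, and $W_j(t)=\int F(t,t')\,dt'$. Hence, for every bounded measurable $\psi$,
$$-2\int W_j\psi=\iint F(t,t')\big(\psi(t')-\psi(t)\big)\,dt\,dt'.\tag{4}$$
Since $K(x)/K(-x)=e^{2\delta x/\Delta}$, we also have
$$\log\frac{A(t,t')}{A(t',t)}=\frac{m(t')-m(t)}{\Delta},\qquad\text{where } m(t)=\Delta\,\ell(t)-2\delta t.\tag{5}$$

**Proof of Lemma 1.** Take $j=2$, so that $W_2\equiv0$.

If $\Delta=0$, this says that $u(t-\delta)v(t)=u(t)v(t+\delta)$. The positive integrable function $t\mapsto u(t-\delta)v(t)$ is then invariant under translation by $\delta$, which forces $\delta=0$.

If $\Delta>0$, use $\psi=\arctan m$ in (4). By (5), the integrand on the right is nonnegative, and it is positive wherever $m(t)\ne m(t')$. It is continuous and has integral zero, so $m$ is constant. Thus $\ell$ is affine with slope $2\delta/\Delta$. ∎

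### A.2 The Exact Number of Environments

Write $q_i(\mathbf z)=\mathbf z^\top\Sigma_i\mathbf z-\mathbf z^\top\mu_i$.

**Proof of Theorem 1(a).** Suppose that $f$ is calibrated on $E_{\rm train}$ and $\mathbf w\ne0$. An injective Borel map has a Borel inverse on its image, so conditioning on $f(X)$ is the same as conditioning on $G$. Hence $u_i/p_i=\sigma$ almost everywhere for each $i$, and Lemma 1 applies to each pair $(e_1,e_j)$.

If all the $s_i$ are equal, then so are all the $\mathbf w^\top\mu_i$, and $q_i(\mathbf w)$ does not depend on $i$.

Otherwise $\ell$ is affine, with some slope $\lambda$. This slope is nonzero, since $\sigma=u/p$ almost everywhere and $\sigma$ is injective. The two cases of Lemma 1 give $\mathbf w^\top(\mu_j-\mu_1)=\lambda(s_j-s_1)$ for every $j$. So $q_i(\lambda\mathbf w)=\lambda(\lambda s_i-\mathbf w^\top\mu_i)$ does not depend on $i$.

In either case $E_{\rm train}$ is not separating. Separation therefore forces $\mathbf w=0$, and then the law of $(f(X),Y)$ is the same in all environments.

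For the converse, let $\mathbf z\ne0$ satisfy $q_i(\mathbf z)=c$ for all $i$. With Gaussian invariant features, the equation
$$\mathbf w_{\rm ns}^\top\mu_{\rm ns}-\mathbf w_{\rm ns}^\top\Sigma_{\rm ns}\mathbf w_{\rm ns}=c$$
has a solution $\mathbf w_{\rm ns}$ whenever
$$c\le\tfrac14\mu_{\rm ns}^\top\Sigma_{\rm ns}^{-1}\mu_{\rm ns}.\tag{6}$$
Choose invariant features satisfying (6), and let $G=\mathbf w_{\rm ns}^\top X_{\rm ns}+\mathbf z^\top X_{\rm sp}$. On $e_i$ we have $G\mid Y\sim\mathcal N((Y-\frac12)M_i,M_i)$, where
$$M_i=\mathbf w_{\rm ns}^\top\mu_{\rm ns}+\mathbf z^\top\mu_i=\mathbf w_{\rm ns}^\top\Sigma_{\rm ns}\mathbf w_{\rm ns}+\mathbf z^\top\Sigma_i\mathbf z>0.$$
The likelihood ratio at $G=t$ is therefore $e^t$ in every training environment. The link $\sigma(t)=\eta e^t/(\eta e^t+1-\eta)$ gives a classifier calibrated on all of them. ∎

**Proof of Theorem 1(b).** For $(\mathbf w,\mathbf c)\in S^{d-1}\times S^1$, put
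$$\xi_i(\mathbf w,\mathbf c)=c_1\mathbf w^\top\mu_i+c_2\mathbf w^\top\Sigma_i\mathbf w.$$
Since $\|(1,-\lambda)\|\ge1$, normalizing this vector gives
$$\kappa(E_{\rm train})\ge\min_{\mathbf w,\mathbf c}\max_{i,j}|\xi_i(\mathbf w,\mathbf c)-\xi_j(\mathbf w,\mathbf c)|,\tag{7}$$
where the minimum is attained by compactness. For fixed $(\mathbf w,\mathbf c)$, the equations $\xi_1=\dots=\xi_k$ are $k-1$ independent linear conditions on the tuple of environments. The pair $(\mathbf w,\mathbf c)$ ranges over a set of dimension $d$. So the tuples for which the right side of (7) vanishes form a semialgebraic set of codimension at least $k-1-d$. This is a null set when $k\ge d+2$.

Now let $k=d+1$, and consider the system
$$q_{j+1}(\mathbf z)-q_1(\mathbf z)=0,\qquad j=1,\dots,d.\tag{8}$$
It consists of $d$ quadratic equations without constant terms. Call such a system *bad* if its homogenization has a complex projective zero that lies at infinity or at which the Jacobian has rank less than $d$. By elimination theory, the bad systems form an algebraic subset of the space of coefficients. This subset is proper, because the system $z_j^2-z_j=0$, $j\in[d]$, is not bad. The coefficients of (8) are given by a surjective linear map of the means and symmetric matrices. Hence (8) is not bad for almost every tuple.

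By Bézout's theorem, a system that is not bad has exactly $2^d$ distinct solutions in $\mathbb C^d$. The nonreal solutions come in conjugate pairs, so the number of real solutions is even. One real solution is $\mathbf z=0$, so there is another, and the tuple is not separating.

For $k<d+1$, append further environments and apply Fubini's theorem. ∎

**Proof of Theorem 1(c).** It suffices to treat $k=d+1$, since deleting environments is an open map. Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis, and take
$$\mu_1=2\mathbf b_1,\quad\Sigma_1=I,\qquad\mu_{j+1}=\mu_1+\mathbf b_j,\quad\Sigma_{j+1}=I+\mathbf b_j\mathbf b_j^\top.$$
Then (8) reads $z_j^2-z_j=0$. At its solution $\mathbf z=\mathbf b_1$ the Jacobian is invertible and $q_1(\mathbf z)=-1$. By the implicit function theorem, every nearby tuple has a solution $\mathbf z\ne0$ with $c=q_1(\mathbf z)<0$. Condition (6) then holds for all Gaussian invariant features, and the construction in part (a) applies. ∎

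### A.3 Approximate Calibration

We work under the assumptions of Theorem 2. If $\mathbf w=0$, then $f=f_0$ and $\mathrm{CE}_e(f)\le\varepsilon$, so (3) holds. Otherwise, rescale $h$, $\mathbf w$ and the argument of $\sigma$ so that $\|\mathbf w\|=1$. This changes neither $f$ nor $f_0$. In the notation of Section A.1, we then have $1\le s_i\le B$ and $|a_i|\le B/2$. Put
$$\rho=\varepsilon^2,\qquad\Lambda=\sqrt{2\log(1/\rho)}=2\sqrt{\log(1/\varepsilon)}\ge1.$$
We write $x\lesssim y$ for $x\le e^{C\Lambda}y$, where $C$ depends only on $B$. This notation absorbs powers of $\Lambda$ and constants depending on $B$.

The proof makes Lemma 1 quantitative in order to show that the two classes overlap little at every value of the score. We then show that the spurious term can rarely change the prediction.

**Lemma S1.** Let $q=\nu*\varphi_s$, where $s\ge1$ and $\nu$ is a nonzero measure of mass at most one. Then $0<q<1$, $\int|q'|\le1$, and
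$$|(\log q)'|^2\le2\log(1/q),\qquad0\le(\log q)''+1/s\le2\log(1/q).$$
Consequently $\sqrt{2\log(1/q)}$ is $1$-Lipschitz and $\log\max(q,\rho)$ is $\Lambda$-Lipschitz. Moreover, for $|t-\tau|\le3B$,
$$q(t)\lesssim q(\tau)+\rho,\qquad\text{and}\qquad q(t)\gtrsim q(\tau)\ \text{ if }q(\tau)\ge\varepsilon.\tag{9}$$

*Proof.* The first two claims follow from the same facts for $\varphi_s$. Fix $t$, draw $x$ from the probability measure $\varphi_s(t-x)\nu(dx)/q(t)$, and let $Z=(t-x)/\sqrt s$. Then $\mathbb Ee^{Z^2/2}\le1/q(t)$, so Jensen's inequality gives $\mathbb EZ^2\le2\log(1/q(t))$. Differentiation gives
$$(\log q)'(t)=-\mathbb EZ/\sqrt s,\qquad(\log q)''(t)=(\operatorname{Var}Z-1)/s.$$
This proves the derivative bounds, and the Lipschitz claims follow from the first of them.

The first part of (9) follows from the Lipschitz bound on $\log\max(q,\rho)$. If $q(\tau)\ge\varepsilon$, the other Lipschitz bound gives $q(t)\ge q(\tau)\exp(-\Lambda|t-\tau|-|t-\tau|^2/2)$, which is the second part. ∎

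Define the residuals $r_i=u_i-\sigma p_i$ and $R_i(\tau)=\int_{-\infty}^\tau r_i$. Since $\sigma$ is strictly increasing,
$$R_i(\tau)=\mathbb E_{e_i}[(Y-f(X))\mathbf 1\{f(X)\le\sigma(\tau)\}],$$
and so $|R_i|\le\varepsilon$. We also have $W_j=r_jp_1-r_1p_j$. Integrating by parts, and using $\int p_i=1$ and $\int|p_i'|\le1$, we obtain
$$\Big|\int W_j\psi\Big|\le2\varepsilon\big(\|\psi\|_\infty+\operatorname{Lip}\psi\big)\tag{10}$$
for every bounded Lipschitz function $\psi$.

**Lemma S2.** For every $\tau\in\mathbb R$, we have $u(\tau)v(\tau)\lesssim\kappa^{-6}\varepsilon$.

*Proof.* If $\Lambda<11B$, then $1/\varepsilon=e^{\Lambda^2/4}\lesssim1$ and the claim is trivial. So assume $\Lambda\ge11B$. We may also assume $u(\tau)v(\tau)\ge\varepsilon$, so that both factors are at least $\varepsilon$.

Let $U=[\tau-3B,\tau+3B]$. Since $\Lambda/\sqrt2+3B<\Lambda$, Lemma S1 gives
$$u,v>\rho\ \text{ and }\ |\ell''|\le\Lambda^2\ \text{ on }U,\qquad u(t')v(t)\gtrsim u(\tau)v(\tau)\ \text{ for }t,t'\in U.\tag{11}$$
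Let $\bar u=\max(u,\rho)$, $\bar v=\max(v,\rho)$ and $\bar\ell=\log(\bar u/\bar v)$. The function $\bar\ell$ is $2\Lambda$-Lipschitz and equals $\ell$ on $U$.

*Step 1: the test function.* Apply the definition of the margin with $\lambda=\ell'(\tau)$. By the triangle inequality, there is an index $j$ for which $\delta=a_j-a_1$ and $\Delta=s_j-s_1$ satisfy $|\Delta\ell'(\tau)-2\delta|\ge\kappa/2$. Here $|\delta|\le B$ and $0\le\Delta\le B$.

The function $\bar m(t)=\Delta\bar\ell(t)-2\delta t$ is $4B\Lambda$-Lipschitz. Let $\psi$ be $\bar m-\bar m(\tau)$, clipped to $[-H,H]$ with $H=12B^2\Lambda$. Then $\psi=m-m(\tau)$ on $U$, and (10) gives $|\int W_j\psi|\lesssim\varepsilon$.

If $\Delta=0$, increase $s_j$ by a sufficiently small amount, and define $u_j,v_j,\psi$ using the new value. This changes $W_j$ arbitrarily little in $L^1$, and the bounds on $\psi$ remain valid. In all cases we may therefore assume
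$$0<\Delta\le B,\qquad|m'(\tau)|\ge\kappa/3,\qquad\Big|\int W_j\psi\Big|\lesssim\varepsilon.$$

*Step 2: the cost of truncation.* Let $D(t,t')=F(t,t')(\psi(t')-\psi(t))$ be the integrand in (4). It is symmetric. Suppose that $D(t,t')<0$. After exchanging $t$ and $t'$ if necessary, we have $F(t,t')>0$ and $\bar m(t')<\bar m(t)$.

Define $\bar A$ like $A$, with $\bar u,\bar v$ in place of $u,v$. Identity (5) holds for $\bar A$ and $\bar m$, so
$$A(t,t')\le\bar A(t,t')<\bar A(t',t)\le A(t',t)+K(t'-t)\big(\rho u(t)+\rho v(t')+\rho^2\big).$$
Since also $F(t,t')\le A(t,t')$, we obtain
$$F(t,t')\le\rho K(t'-t)\big(u(t)+v(t')\big)+\min\{\rho^2K(t'-t),\,A(t,t')\}.$$
The minimum is at most the geometric mean of its arguments, which is at most
$$\tfrac\rho2\big(K(t'-t)v(t)+K(t-t')u(t')\big).$$
As $\int u+\int v=1$, the resulting upper bound on $F$ has integral $3\rho/2$ over $\mathbb R^2$. The negative part of $D$ therefore has integral at most $6H\rho$. By (4),
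$$\iint\max(D,0)\lesssim\varepsilon.\tag{12}$$

*Step 3: the contribution near $\tau$.* For $t,t'\in U$, put $g=|m(t')-m(t)|$. By (5), $D(t,t')\ge A(t,t')(1-e^{-g/\Delta})\,g$. Since $\Delta\le B$, combining this with (11) and (12) gives
$$u(\tau)v(\tau)\,J\lesssim\varepsilon,\qquad J=\iint_{U\times U}K(t-t')\min\{|m(t')-m(t)|,1\}^2\,dt\,dt'.$$
It remains to show that $J\gtrsim\kappa^6$. On $U$ we have $m'=\Delta\ell'-2\delta$ and $|\ell'|\le2\Lambda$.

Suppose first that $2\Lambda\Delta\le|\delta|$. Then $m'$ has constant sign on $U$, with $|\delta|\le|m'|\le3|\delta|$. In particular $|\delta|\ge\kappa/9$. Restrict the integral to pairs with $|t-\tau|\le1$ and with $t-t'$ between $\delta$ and $\delta+\operatorname{sign}(\delta)\sqrt\Delta$. These pairs lie in $U\times U$ and satisfy $|m(t')-m(t)|\ge\delta^2$. The allowed range of $t-t'$ has mass more than $1/3$ under $K$. Hence $J\gtrsim\kappa^4\ge\kappa^6$.

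Suppose instead that $2\Lambda\Delta>|\delta|$. Then $\kappa/3\le|m'(\tau)|\le6\Lambda\Delta$ and $\delta^2/\Delta\le2B\Lambda$. Let $b=\kappa/(6B\Lambda^2)$. Since $|m''|\le B\Lambda^2$ on $U$, we have $|m'|\ge\kappa/6$ on $[\tau-b,\tau+b]$. For $|x|\le2b$,
$$\frac{(x-\delta)^2}{2\Delta}\le\frac{4b^2}{\Delta}+\frac{\delta^2}{\Delta}\le2+2B\Lambda,$$
so $K(x)\gtrsim1$. Integrating over $[\tau-b,\tau+b]^2$ gives $J\gtrsim\kappa^2b^4\gtrsim\kappa^6$. ∎

Put $\omega=\kappa^{-3}\sqrt\varepsilon$. The next lemma relates the overlap of the classes to the link.

**Lemma S3.** Let $\alpha\in[0,1]$ and $\tau\in\mathbb R$ be such that $\sigma\le\alpha$ on $(-\infty,\tau)$ and $\sigma\ge\alpha$ on $(\tau,\infty)$. Then
$$\sqrt{\alpha(1-\alpha)}\,p(\tau)\lesssim\omega,\qquad(1-\alpha)u(\tau)\lesssim\omega,\qquad\alpha v(\tau)\lesssim\omega.$$

*Proof.* We claim that
$$\alpha p(\tau)\lesssim u(\tau)+\varepsilon,\qquad(1-\alpha)p(\tau)\lesssim v(\tau)+\varepsilon.\tag{13}$$
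This is trivial if $p(\tau)<\varepsilon$. Otherwise, (9) and $|R_1|\le\varepsilon$ give
$$\alpha p(\tau)\lesssim\int_\tau^{\tau+1}\sigma p\le\int_\tau^{\tau+1}u+2\varepsilon\lesssim u(\tau)+\varepsilon.$$
The second inequality in (13) follows in the same way on $[\tau-1,\tau]$, using $r_1=(1-\sigma)p-v$.

The squares of the three quantities in the lemma are at most $\alpha p\cdot(1-\alpha)p$, $\;u\cdot(1-\alpha)p$ and $\alpha p\cdot v$, evaluated at $\tau$. By (13) and Lemma S2, each of these is
$$\lesssim(u(\tau)+\varepsilon)(v(\tau)+\varepsilon)\le u(\tau)v(\tau)+2\varepsilon\lesssim\omega^2.\qquad∎$$

**Proof of Theorem 2.** Realize the test score as $G_e=T+(2Y-1)a_e+\sqrt{s_e}\,N$, where $N$ is a standard Gaussian independent of $(T,Y)$. The assumptions on $e$ give $|a_e|\le B/2$ and $s_e\le s_1/\beta$. We use nothing else about $e$, so the estimates below also hold for $e_1$.

*Crossing a threshold.* Let $S_\tau$ be the event $|T-\tau|\le|G_e-T|$, and let $x=(|T-\tau|-B/2)_+$. The Gaussian tail bound gives
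$$P[S_\tau\mid T,Y]\le\big(e^{-x^2/(2s_1)}\big)^\beta.$$
If $x\ge\Lambda\sqrt{s_1}$, then $e^{-x^2/(2s_1)}\le\rho$. Otherwise, the inequality $|\tau-T-(2Y-1)a_1|\le x+B$ gives
$$e^{-x^2/(2s_1)}\lesssim\varphi_{s_1}\big(\tau-T-(2Y-1)a_1\big).$$
Applying Jensen's inequality to the concave function $z\mapsto z^\beta$, we obtain
$$P[S_\tau,Y=1]^{1/\beta}\lesssim u(\tau)+\rho,\quad P[S_\tau,Y=0]^{1/\beta}\lesssim v(\tau)+\rho,\quad P[S_\tau]^{1/\beta}\lesssim p(\tau)+\rho.\tag{14}$$

*Distance to $f_0$.* We have
$$\mathbb E|\sigma(G_e)-\sigma(T)|=\int_0^1P[\text{exactly one of }\sigma(G_e),\sigma(T)\text{ exceeds }\alpha]\,d\alpha.$$
Let $\tau_\alpha=\inf\{t:\sigma(t)>\alpha\}$. The event in the integral is empty if $\tau_\alpha$ is infinite, and is contained in $S_{\tau_\alpha}$ otherwise. By (14), Lemma S3 and Jensen's inequality,
$$\mathbb E_e|f-f_0|\le\int_0^1\bigg(\frac{e^{C\Lambda}\omega}{\sqrt{\alpha(1-\alpha)}}\bigg)^{\beta}d\alpha\le\big(\pi e^{C\Lambda}\omega\big)^\beta.\tag{15}$$

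*Calibration on $e$.* Fix $\tau$, let $\alpha=\sigma(\tau)$, and write
$$\chi(t)=(Y-\sigma(t))\mathbf 1\{t\le\tau\}=(Y-\alpha)\mathbf 1\{t\le\tau\}+(\alpha-\sigma(t))_+.$$
Then
$$\mathbb E|\chi(G_e)-\chi(T)|\le(1-\alpha)P[S_\tau,Y=1]+\alpha P[S_\tau,Y=0]+\mathbb E_e|f-f_0|.$$
Use $\alpha\le\alpha^\beta$ and $1-\alpha\le(1-\alpha)^\beta$, together with (14), Lemma S3 and (15). After enlarging $C$, the right side is at most $3(e^{C\Lambda}\omega)^\beta$.

The same bound holds for $e_1$, where $|\mathbb E\chi(G_{e_1})|=|R_1(\tau)|\le\varepsilon$. Therefore
$$|\mathbb E\chi(G_e)|\le\varepsilon+6\big(e^{C\Lambda}\omega\big)^\beta.$$
Since $G_e$ has a density and $\sigma$ is strictly increasing, the supremum of the left side over $\tau$ is $\mathrm{CE}_e(f)$. Finally, $\varepsilon\le\omega^\beta$, and adding (15) gives (3). ∎

### A.4 Limits of the Guarantees

**Proof of Proposition 1(a).** Let $L\ge1$ and $\eta=\frac12$. Take $X_{\rm ns}=(2Y-1)(L-V)$, where $V$ is a standard exponential variable independent of $Y$. Let $h$ be the identity, let $\mathbf w$ be any unit vector, and let $\sigma(t)=e^t/(2\cosh t)$.

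Write $\Phi$ for the standard Gaussian distribution function, and put
$$c_i=\tfrac12e^{s_i/2-a_i},\qquad\Phi_i(t)=\Phi\Big(\frac{L+a_i-s_i-t}{\sqrt{s_i}}\Big).$$
Completing the square gives $u_i(t)=c_ie^{t-L}\Phi_i(t)$ and $v_i(t)=u_i(-t)$. Hence
$$u_i(t)-\sigma(t)p_i(t)=c_ie^{-L}\,\frac{\Phi_i(t)-\Phi_i(-t)}{2\cosh t}.$$
The numerator of the fraction has absolute value at most $1-\Phi_i(|t|)$. Substituting $x=|t|-L$ gives
$$\mathrm{ECE}_{e_i}(f)=\int|u_i-\sigma p_i|\le2c_ie^{-2L}\int_{\mathbb R}e^{-x}\,\Phi\Big(\frac{x-a_i+s_i}{\sqrt{s_i}}\Big)dx\le C_1e^{-2L},$$
where $C_1$ does not depend on $L$.

On the other hand, $P[|X_{\rm ns}|\le1]\ge e^{-L}$. Condition on any value of $(X_{\rm ns},Y)$ in this event. On $e$, the events $f(X)\le\frac13$ and $f(X)\ge\frac23$ then each have probability at least some $c_0>0$ that does not depend on $L$. Thus $\mathbb E_e|f(X)-g(X_{\rm ns})|\ge c_0e^{-L}/3$ for every $g$. Choose $L$ so that $C_1e^{-2L}=\varepsilon$. ∎

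**Proof of Proposition 1(b).** Map each Borel set $S\subseteq\mathbb R^d$ to the vector of its probabilities under the $2k$ Gaussians. Lyapunov's theorem [8] states that the range of a finite-dimensional nonatomic vector measure is convex. Our range contains $0$, and it spans $\mathbb R^{2k}$ because distinct Gaussian densities are linearly independent [14]. It therefore has nonempty interior. Taking complements shows that it is symmetric about $(\frac12,\dots,\frac12)$, so this point lies in its interior.

For some small $t>0$, there is thus a set $S$ with probability $\frac12+t$ under every $\mathcal N(\mu_i/2,\Sigma_i)$ and probability $\frac12-t$ under every $\mathcal N(-\mu_i/2,\Sigma_i)$. The posterior of $Y$ given $\mathbf 1\{X_{\rm sp}\in S\}$ is the same on all training environments, so it defines a classifier calibrated on them. On $(-\mu_1,\Sigma_1)$ the likelihood ratios are inverted, and this classifier is not calibrated. ∎

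### A.5 Finite Samples and Random Environments

**Proof of Corollary 1.** Fix a training environment. Let $Q$ be the supremum over $\alpha$ of the absolute difference between the empirical and true means of $(Y-f(X))\mathbf 1\{f(X)\le\alpha\}$.

Symmetrize, and sort the sample by the value of $f$. This bounds $\mathbb EQ$ by $2/n$ times the expected largest absolute partial sum of $n$ independent signs, with coefficients in $[-1,1]$. Doob's $L^2$ inequality bounds that expectation by $2\sqrt n$, so $\mathbb EQ\le4/\sqrt n$.

Changing one example changes $Q$ by at most $2/n$. McDiarmid's inequality therefore gives $P[Q>4/\sqrt n+x]\le e^{-nx^2/2}$. Take a union bound over the $k$ environments and apply Theorem 2. ∎

**Proof of Lemma 2.** Take an $x/(10B)$-net of each of $S^{d-1}$ and $S^1$. By the standard volume bound, their product can be chosen to have at most $(C_0B/x)^d$ points.

If $\kappa(E_{\rm train})<x$, then by (7) there is a pair $(\mathbf w,\mathbf c)$ at which all the $\xi_i$ are within $x$ of each other. Moving to the nearest net points changes each $\xi_i$ by at most $x/2$. So at some point of the product net, $|\xi_i-\xi_1|\le2x$ for all $i$.

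At a fixed net point, the $\xi_i$ are independent. One of $|c_1|,|c_2|$ is at least $1/\sqrt2$, and a one-dimensional marginal of the uniform distribution on a ball of radius $\gamma$ has density at most $\sqrt d/\gamma$. Hence each $\xi_i$ has density at most $\sqrt{2d}/\gamma$. Conditioning on $\xi_1$ bounds the probability of the event at this net point by $(4x\sqrt{2d}/\gamma)^{k-1}$. A union bound over the net completes the proof. ∎
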